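# The complexity of weighted directed densest subgraph queries

Claude

*Autonomous unpublished manuscript*

## Abstract

The directed densest subgraph (DDS) problem asks for vertex sets $S,T$ that maximize the number of edges from $S$ to $T$ divided by $\sqrt{|S||T|}$. Exact algorithms search over the ratio $|S|/|T|$ and may solve $n^2$ linear programs. We study how much of this search is necessary when the graph has integer weights, and find three regimes.

With edge weights only, we give a deterministic algorithm running in $n^{2+o(1)}\sqrt m$ time, up to polylogarithmic factors in the weights. The previous bound was $n^2m^{1+o(1)}$. The factor $\sqrt m$ can be replaced by the treewidth. The exponent 2 is optimal for weights of polylogarithmic length, unless satisfiability of polynomial-size circuits with $\nu$ inputs is decidable in time $2^{(1-\Omega(1))\nu}$. With vertex weights only, written in binary, the same algorithm takes quasi-polynomial time. A polynomial-time algorithm would decide such circuits in time $2^{O(\sqrt{\nu\log\nu})}$. With both kinds of weights in binary, the problem is NP-complete.

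**Keywords** Directed graph · Densest subgraph discovery · Parametric flow · Computational complexity

## 1 Introduction

Directed graphs often come with weights. In a retweet network, an edge weight can count retweets, and a vertex weight can record the cost of inspecting an account. Given edge weights $w$ and vertex weights $\omega$, the density of two vertex sets $S,T$ is

$$\rho(S,T)=\frac{w(E(S,T))}{\sqrt{\omega(S)\,\omega(T)}},$$

where $E(S,T)$ is the set of edges from $S$ to $T$. The *directed densest subgraph* (DDS) problem is to maximize it. With unit weights, this is the problem of Kannan and Vinay [10], which is used to detect fake followers and echo chambers [15].

On undirected graphs, the densest subgraph can be found by one parametric flow computation, whatever the weights are [6, 7]. On directed graphs, the denominator can be linearized only after the ratio $c=\omega(S)/\omega(T)$ has been guessed.

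**Prior works** Charikar [4] solves one linear program (LP) for each of the $O(n^2)$ ratios of an unweighted graph. Ma et al. [15] introduced the $c$-biased DDS, which lets one LP rule out a whole interval of ratios. Their exact algorithm solves between 9 and 49 LPs on their datasets, but their worst-case bound remains $n^2$. This leaves a basic question: *is the search over ratios an artifact of the known algorithms, or an inherent part of the problem?*

**Contributions** We answer this question for weighted graphs. Below, $\mathrm{tw}$ is the treewidth, $M$ and $W$ are the total edge and vertex weights, and $\gamma>0$ is an arbitrary constant. Hypotheses A and B (Sect. 3.2) say that circuit satisfiability cannot be decided in time $2^{O(\nu^{1-\gamma})}$ and $O(2^{(1-\gamma)\nu})$, respectively.

1. *A contraction-based exact algorithm.* We compare the dual solutions at the two ends of an interval of ratios, and contract vertices that no optimum in that interval can separate. With edge weights only, the running time is $n^{2+o(1)}\min\{\sqrt m,\mathrm{tw}\}\operatorname{polylog}M$ (Theorem 4.1). On dense graphs, the exponent drops from 4 to 3.

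2. *Optimality of the exponent of $n$.* With edge weights only, the pruning rule of [15] needs $n^{2-\gamma}$ LPs on some sparse graphs (Theorem 6.1). Under Hypothesis B, no algorithm runs in time $n^{2-\gamma}(\mathrm{tw}\cdot\log M)^{O(1)}$ (Theorem 6.2).

3. *An intermediate complexity for vertex weights.* With unit edge weights, the same algorithm takes time $2^{O(\log^2\ell)}$, where $\ell=n+m+\log W$ (Theorem 4.2). Under Hypothesis A, time $2^{O(\log^{2-\gamma}\ell)}$ is impossible, so this version is neither in P nor NP-hard (Corollary 5.1).

4. *NP-completeness.* With both kinds of weights in binary, the decision version of DDS is NP-complete (Theorem 5.1).

All our lower bounds use weights, and we claim none for unweighted graphs.

**Outline** Sect. 2 reviews related work, and Sect. 3 fixes notation. Sect. 4 presents the algorithm. Sects. 5 and 6 give the lower bounds for vertex weights and edge weights. Sect. 7 concludes, and the Appendix (Sect. 8) proves two supporting lemmas.

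## 2 Related work

**Directed densest subgraphs** Exact algorithms are based on LPs [4, 15] or flows [11, 14], and [14] also treats edge weights. A survey is given in [13]. To our knowledge, no worst-case bound below $n^2$ LP or flow computations has been published for edge-weighted graphs. With almost-linear-time flows [2], this gives time $n^2m^{1+o(1)}$. With vertex weights, the enumeration covers up to $W^2$ ratios. Approximation algorithms need only a geometric grid of ratios [4, 12, 19].

**Parametric optimization** Carstensen [3] and Mulmuley [17] showed that a parametric minimum cut can have superpolynomially many breakpoints. Disser and Skutella [5] encoded NP-hard problems in the sequence of solutions visited by flow algorithms. For DDS, many breakpoints are not enough, since all the candidate subgraphs must have almost the same density. Matsui [16] proved that minimizing a product of two linear functions over a general polytope is NP-hard, and our selector in Sect. 5.1 shares his idea of building a square from a positional expansion. Theorem 4.2 is analogous to Gusfield's quasi-polynomial bound for parametric shortest paths [9].

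We also use two known tools. The contraction routine of Lemma 4.3 is from [1, 18], and the simulation of circuits by geometrically decreasing weights goes back to [8].

## 3 Preliminaries

### 3.1 Problem definition

Let $G$ have $n$ vertices and $m\ge1$ edges. All weights are positive integers, with totals $M$ for edges and $W$ for vertices.

**Problem 3.1** *(Weighted DDS)* Find nonempty sets $S,T$ of maximum density $\rho^*$. The decision version asks whether $\rho^*$ exceeds a given rational number.

We work in the auxiliary bipartite graph $\hat G$. It has a left and a right copy of each vertex, and each edge $(u,v)$ joins the left copy of $u$ to the right copy of $v$. For a vertex set $A$ of $\hat G$, let $s=s(A)$ and $t=t(A)$ be the weights of its left and right parts, and let $e(A)$ be the weight of its edges. Put

$$\rho(A)=\frac{e(A)}{\sqrt{st}},\qquad \tau(A)=\sqrt{s/t},\qquad \phi(A)=2\sqrt{st},\qquad p_\tau(A)=s/\tau+t\tau .$$

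We also apply $\tau(\cdot)$, $\phi$ and $p_\tau$ to vectors $(s,t)$. We always have $p_\tau\ge\phi$, and for $st>0$,

$$p_\tau(A)-\phi(A)=\sqrt{st}\;\frac{(\tau-\tau(A))^2}{\tau\cdot\tau(A)}. \tag{3.1}$$

The quantity $2e(A)/p_\tau(A)$ is the $c$-biased density of [15] for $c=\tau^2$. A set maximizing it is a *$c$-biased DDS*.

Our reductions build bipartite graphs. Directing all edges from left to right gives a DDS instance with the same optimum. Define the *gain* and the *surplus* of $A$ by

$$g_\tau(A)=e(A)-p_\tau(A),\qquad \operatorname{sur}(A)=e(A)-\phi(A)\ \ge\ g_\tau(A).$$

**Lemma 3.1** *Suppose that every vertex has weighted degree at most three times its own weight. Then $\rho^*>2$ if and only if $g_\tau(A)>0$ for some $A$ and some $\tau\in[1/2,2]$.*

*Proof* A positive gain implies a positive surplus, and hence $\rho(A)>2$. Conversely, if $\rho(A)>2$, then $2\sqrt{st}<e(A)\le3\min\{s,t\}$. So $\tau(A)\in[1/2,2]$, and the gain at $\tau(A)$ is positive. □

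### 3.2 Circuits and closure systems

Circuits have gates of fan-in two. We use the following hypotheses.

- **Hypothesis A.** There is no $\gamma>0$ such that, for every $k$, satisfiability of circuits with $\nu$ inputs and $\nu^k$ gates is decidable in time $2^{O(\nu^{1-\gamma})}$.
- **Hypothesis B.** The same statement holds with time $O(2^{(1-\gamma)\nu})$.

Hypothesis A follows from Hypothesis B, and also from the Satisfiability Hypothesis of Stearns and Hunt [20]. A refutation of Hypothesis B would prove $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ [21]. We avoid the exponential time hypotheses for $k$-SAT, because subexponential algorithms for 3-SAT have recently been reported (see [22, Sect. 6]).

**Definition 3.1** *(Closure system)* A closure system over Boolean variables $y$ is a directed graph with a root $o$. The root has no outgoing arc, and every other node has an arc to $o$. Each node $v$ has a value $\pi_v$, and a non-root node may require one literal. A node set is *$y$-feasible* if it contains $o$, no arc leaves it, and all the literals that its nodes require are true under $y$.

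**Lemma 3.2** *Given a circuit with $q$ gates, one can construct in polynomial time a closure system with $O(q)$ nodes and arcs and with integer values of $O(q)$ bits. For every input $y$, the maximum value of a $y$-feasible set is $1$ if the circuit accepts $y$, and $-1$ otherwise.*

The proof is in the Appendix.

## 4 An exact algorithm by contraction

We design a test for a threshold $\theta$. It outputs only sets with $\rho(A)>2\theta$, and it succeeds whenever $\rho^*\ge2\theta(1+\varepsilon)$, where $\varepsilon=1/(20M^2W^2)$.

This test suffices. We have $1/W\le\rho^*\le M$, and distinct positive densities differ by a factor of at least $1+1/(3M^2W^2)>(1+\varepsilon)^2$. Binary search over the multiples of $\varepsilon/(8W)$ in $[1/(4W),M]$ finds adjacent thresholds at which the test succeeds and fails. The set found at the smaller one is optimal.

### 4.1 Comparing two dual solutions

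A *quotient* $Q$ is a family of disjoint connected vertex sets of $\hat G$, called *classes*. We store $s(C),t(C),e(C)$ for each class, and the total weight $w(C,D)$ between adjacent classes.

**Lemma 4.1** *Given $Q$ and $\tau$, one maximum flow computation finds either a union $A$ of classes with $e(A)>\theta p_\tau(A)$, or nonnegative numbers $\alpha_{CD},\sigma_C$ with*

$$\alpha_{CD}+\alpha_{DC}=w(C,D),\qquad e(C)+\sum_D\alpha_{CD}+\sigma_C=\theta p_\tau(C).$$

*Proof* Route each $w(C,D)$ to $C$ or $D$, and each $e(C)$ to $C$, where $C$ has capacity $\theta p_\tau(C)$. If all the weight can be routed, the flow gives $\alpha$ and the unused capacities give $\sigma$. Otherwise, a minimum cut gives $A$. □

In the first case, $\rho(A)>2\theta$. In the second case, every union $A$ of classes satisfies

$$\theta p_\tau(A)-e(A)=\sum_{C\subseteq A}\sigma_C+\sum_{C\subseteq A,\ D\not\subseteq A}\alpha_{CD}. \tag{4.1}$$

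Let $I=[\tau_1,\tau_2]$, and suppose that the second case occurs at both ends, with solutions $(\alpha^1,\sigma^1)$ and $(\alpha^2,\sigma^2)$. Define an undirected graph $H$ on the classes and one extra node $\bot$. The edge $CD$ has weight $\min\{\alpha^1_{CD}+\alpha^2_{CD},\ \alpha^1_{DC}+\alpha^2_{DC}\}$, and the edge $C\bot$ has weight $\sigma^1_C+\sigma^2_C$. Let $\operatorname{cut}(A)$ be the weight in $H$ leaving the classes of $A$.

**Lemma 4.2** *Every union $A$ of classes satisfies the following.*

1. $\operatorname{cut}(A)\le\sum_{i=1,2}\big(\theta p_{\tau_i}(A)-e(A)\big)$.
2. $\operatorname{cut}(A)\ge\theta\,|p_{\tau_1}(A)-p_{\tau_2}(A)|$.
3. *If $\theta p_{\tau_i}(A)\le1/2$ for $i=1,2$, then* $\operatorname{cut}(A)=\theta p_{\tau_1}(A)+\theta p_{\tau_2}(A)$.

*Proof* Adding the two instances of (4.1) gives (1). For (2), subtract them, and note that $|\alpha^1_{CD}-\alpha^2_{CD}|=|\alpha^1_{DC}-\alpha^2_{DC}|$ is at most the weight of $CD$ in $H$. In (3), integrality gives $e(A)=0$, and $\alpha^i_{CD}\le1/2\le\alpha^i_{DC}$ on every edge leaving $A$. So (1) holds with equality. □

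**Lemma 4.3** *Given $\eta>0$, one can merge and delete classes in near-linear time to obtain a quotient $Q_I$, with $N_I$ classes, such that:*

1. *every union $A$ of classes of $Q$ with $\operatorname{cut}(A)\le\eta$ is a union of classes of $Q_I$;*
2. $\sum_{C\in Q_I}\operatorname{cut}(C)\le8\eta N_I$.

*Proof* On a graph with $N$ nodes, a maximum adjacency ordering [18] labels the edges in near-linear time with two properties. Every cut separating the ends of an edge has weight at least its label. The edges with label at most $\eta$ have total weight at most $\eta N$.

Contract all edges of $H$ with label above $\eta$, and repeat until a round fails to halve the number of nodes. Then delete the classes merged with $\bot$. No cut of weight at most $\eta$ is destroyed, and the remaining classes are connected. If $N_I\ge1$, the weight left in $H$ is at most $2\eta(N_I+1)\le4\eta N_I$, which gives (2). □

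### 4.2 The algorithm

Fix an optimum $A^*$. We may assume $\tau(A^*)\le1$ by also running the test on the reversed graph. The test calls Algorithm 1 with depth 0 and singleton classes on each interval $[2^{-i-1},2^{-i}]$, for $0\le i\le\log W$. The depth limit is $d_{\max}=\lceil\log(1/\varepsilon)\rceil$.

```
Algorithm 1: Search(Q, I = [τ1, τ2], d)
1  for i = 1, 2 do
2      apply Lemma 4.1 to Q and τi;
3      if it finds a set A then output A and end the test;
4  δ ← τ2/τ1 − 1;   η ← δ² · min{M, θWτ2};
5  build H and compute Q_I by Lemma 4.3;
6  if d < d_max and the union of the classes of Q_I contains an edge then
7      foreach half I' of I do Search(Q_I, I', d + 1);
```

At depth $d$, we have $2^{-d-1}\le\delta\le2^{-d}$. All numbers have $O(\log(WM))$ bits.

**Lemma 4.4** *If $\rho^*\ge2\theta(1+\varepsilon)$, the test succeeds.*

*Proof* Follow a chain of intervals containing $\tau(A^*)$, and suppose that the test never outputs a set. Since $e(A^*)\ge\theta\phi(A^*)$, Lemma 4.2(1) and (3.1) give $\operatorname{cut}(A^*)\le\theta\sqrt{st}\,\delta^2$. This is at most $\eta$, because $\theta\sqrt{st}\le M$ and $\sqrt{st}=t\,\tau(A^*)\le W\tau_2$. Hence $A^*$ remains a union of classes down to depth $d_{\max}$. There, (3.1) gives $\theta p_{\tau_1}(A^*)\le\theta\phi(A^*)(1+\delta^2/2)<e(A^*)$. So line 3 outputs a set, a contradiction. □

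### 4.3 Running time with small vertex weights

Let $\nabla$ be the largest ratio of edges to vertices in a simple minor of $\hat G$. A minor with $N$ vertices has at most $\min\{m,N^2\}$ edges, so $\nabla\le\sqrt m$. Also $\nabla\le\mathrm{tw}(\hat G)\le2\,\mathrm{tw}(G)+1$.

**Theorem 4.1** *Weighted DDS can be solved deterministically in time $W^2\,\nabla\,n^{o(1)}\operatorname{polylog}(WM)$. With unit vertex weights, the time is $n^{2+o(1)}\min\{\sqrt m,\mathrm{tw}\}\operatorname{polylog}M$.*

*Proof* Each $Q_I$ is a minor of $\hat G$, so it has size $O(\nabla N_I)$. Maximum flow on $k$ edges with integer capacities at most $U$ takes deterministic time $k^{1+o(1)}\log U$ [2]. Charging each recursive call to its parent, it suffices to prove $\sum_I N_I=O(W^2\log W)$ at each depth $d$.

If $2^d<64W$, there are $O(W\log W)$ intervals, each with at most $2n\le2W$ classes. So assume $2^d\ge64W$. By Lemma 4.3(2), at least half of the classes of $Q_I$ have cut at most $16\eta$. By Lemma 4.2(2), such a class satisfies

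$$\Big|\,t-\frac{s}{\tau_1\tau_2}\Big|\le32\,\delta W\le\frac12 .$$

Since $s,t$ are integers, not both zero, and $\tau_1\tau_2\le1$, it follows that $1\le s\le t$. It also follows that $\ln(\tau_1\tau_2)$ is within $O(2^{-d}W/t)$ of $\ln(s/t)$.

Thus a given pair $(s,t)$ occurs in this way in $O(W/t)$ intervals of depth $d$. In each interval it occurs at most $W/t$ times, because classes are disjoint. Therefore

$$\sum_I N_I\le\sum_{t=1}^{W}t\cdot O\big((W/t)^2\big)=O(W^2\log W).\qquad\square$$

### 4.4 Running time with small edge weights

**Theorem 4.2** *The same algorithm runs in time $2^{O(\log^2\ell)}$, where $\ell=n+M+\log W$.*

*Proof* Let $K=16nM$. By Lemma 4.3(2), every class of $Q_I$ has cut at most $K\delta^2$. There are $\ell^{O(1)}$ calls of depth at most $6\lceil\log K\rceil$, so consider a call $I$ of depth $d\ge6\log K$.

Call a class *light* if $\theta p_{\tau_1}(C)\le1/4$, and *heavy* otherwise. Let $h(I)$ count the heavy classes of $Q_I$. A heavy class has $\theta p_\tau(C)\ge1/8$ throughout $I$. By Lemma 4.2(3) and the convexity of $p_\tau$ in $\tau$, all the light classes together satisfy

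$$\theta p_\tau\le2nK\delta^2\le K^2\delta^2<1/8\qquad\text{for all }\tau\in I. \tag{4.2}$$

Hence every heavy class of a descendant contains a heavy class of $Q_I$, and $h$ never increases. If $h(I)=0$, then (4.1) and (4.2) show that no edge remains, so the recursion stops.

Define $b_\tau(C)=\theta(t\tau-s/\tau)$ and $\bar\tau=\sqrt{\tau_1\tau_2}$. We have

$$\theta\,|p_{\tau_1}(C)-p_{\tau_2}(C)|=\frac{\tau_2-\tau_1}{\bar\tau}\,|b_{\bar\tau}(C)| .$$

So Lemma 4.2(2) gives $|b_{\bar\tau}(C)|\le2K\delta$ for every class of $Q_I$. The analogous bound holds in every descendant.

Let $I'$ be a descendant of depth $d'\le3d/2$, with geometric midpoint $\bar\tau'$. Say that a heavy class $C$ of $Q_I$ is *alone* in $I'$ if some class of $Q_{I'}$ consists of $C$ and light classes of $Q_I$. In that case, (4.2) and $|b_\tau|\le\theta p_\tau$ give

$$|b_{\bar\tau'}(C)|\le2K2^{-d'}+K^22^{-2d}\le3K2^{-d'}.$$

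As a function of $\ln\tau$, $b_\tau(C)$ has derivative $\theta p_\tau(C)\ge1/8$ on $I$. Thus $C$ is alone in only $O(K)$ descendants of depth $d'$.

If $h(I')>\frac34h(I)$, more than half of the heavy classes of $Q_I$ are alone in $I'$. By double counting, only $O(K)$ descendants at each depth up to $3d/2$ have this property. They form a subtree with $O(Kd_{\max})$ calls.

A child outside this subtree has at most $\frac34h(I)$ heavy classes, or has depth above $3d/2$. We repeat the argument from each such child. Along any branch, this happens $O(\log n+\log d_{\max})=O(\log\ell)$ times. So there are $\ell^{O(\log\ell)}$ calls, each taking polynomial time. □

## 5 Hardness with vertex weights

We first pass from circuits to an intermediate problem with one real parameter, and then realize that problem as a graph.

**Definition 5.1** *(Parabolic system)* A parabolic system is a closure system in which each node carries a function

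$$f_v(\lambda)=\pi_v+2u_v\lambda-\mu_v\lambda^2$$

with rational coefficients. The *mass* $\mu_v$ equals 1 for non-root nodes, and the root has a positive integer mass $\mu$. The system is *positive* if $\sum_{v\in X}f_v(\lambda)>0$ for some $y$, some $y$-feasible $X$ and some real $\lambda$.

Replacing every $(\pi_v,u_v)$ by $(\zeta^2\pi_v,\zeta u_v)$, with $\zeta>0$, does not change whether the system is positive. With all $u_v=0$ and any root mass, the system of Lemma 3.2 is positive exactly when the circuit is satisfiable.

### 5.1 Eliminating variables

The next lemma lets the parameter $\lambda$ choose the values of $b$ variables.

**Lemma 5.1** *Let $R=4^{b+1}$. Consider a parabolic system with $N\ge1$ non-root nodes and root mass $\mu\ge100b^2R^2N$. In polynomial time, one can eliminate any $b$ of its variables without changing whether it is positive. The new system has at most $11b^2N$ non-root nodes, and its root mass $\mu'$ satisfies $b^2\mu\le\mu'\le2b^2\mu$.*

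*Proof* Rescale by a power of two so that all $|\pi_v|,|u_v|\le1$. Let $y_1,\dots,y_b$ be the variables to be eliminated. Put $\kappa=b^2+1$ and $\Lambda=3\kappa R^2$.

*The selector.* Introduce *port* nodes $(i,0)$ and $(i,1)$, with indicator variables $x_i^0$ and $x_i^1$. Define

$$d=\sum_{i=1}^b4^i\,\frac{1+x_i^1-x_i^0}{2}\in[0,R/3],\qquad \epsilon_i=x_i^0+x_i^1-1,$$

$$\mathrm{Sel}=-(\lambda-d)^2+\frac14\Big(\sum_i4^i\epsilon_i\Big)^2-\frac12\sum_i16^i\epsilon_i^2 .$$

Call a choice of ports *valid* if all $\epsilon_i=0$. It then encodes $y_i=x_i^1$, and we have $d=\sum_i4^iy_i$ and $\mathrm{Sel}=-(\lambda-d)^2$. For an invalid choice, let $i$ be the largest index with $\epsilon_i\ne0$. Then

$$\mathrm{Sel}\le\Big(\frac14\cdot\frac{16}{9}-\frac12\Big)16^i\le-\frac89 .$$

Expanding on Boolean values gives

$$\mathrm{Sel}=-\lambda^2+A_0(\lambda)+\sum_{i,\alpha}A_i^\alpha(\lambda)\,x_i^\alpha+\sum_{i\ne j}4^{i+j}x_i^1x_j^0,$$

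where $A_0$ and the $A_i^\alpha$ are affine.

*The new system.* For each old node $v$, with $d=\sum_i4^iy_i$, let

$$\Phi_v=\kappa\big(\pi_v+2u_v(\lambda-d)\big)+\kappa\,[v\ne o]\,(2\lambda d-d^2).$$

This is affine in $\lambda$ and quadratic in $y$. Distribute its monomials to write $\Phi_v=\sum_{i,j}\Phi_{v,ij}(y_i,y_j,\lambda)$. For $|\lambda|\le R$, each summand has absolute value at most $\kappa R^2$. Its coefficient of $\lambda$ has absolute value at most $\kappa R$.

Keep the old nodes and arcs, and replace each required literal of an eliminated variable by an arc to its port. For every old node $v$, all $i,j\le b$ and all bits $\alpha,\alpha'$, add a *member* node with arcs to $v$, $(i,\alpha)$ and $(j,\alpha')$. All new nodes also get an arc to the root. Set $\mu'=\kappa\mu-b^2-b$. The affine parts of the new functions are as follows.

- Port $(i,\alpha)$ has $\kappa\mu A_i^\alpha(\lambda)$.
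- Each old node has $-b^2\Lambda$. The root has $\kappa\mu A_0(\lambda)$ in addition.
- Member $(v,i,j,\alpha,\alpha')$ has $\Lambda+\Phi_{v,ij}(\alpha,\alpha',\lambda)$. Each member $(o,i,j,1,0)$ with $i\ne j$ has $\kappa\mu4^{i+j}$ in addition.

The stated bounds on the size and on $\mu'$ hold.

*Valid ports.* Suppose that the ports encode $y$ and that every member allowed by the arcs is included. Each included old node then has exactly $b^2$ members. A non-root node $v$ and its members sum to $\Phi_v-\kappa\lambda^2=\kappa f_v(\lambda-d)$. The root, its members and the $b$ ports sum to $\Phi_o+\kappa\mu\,\mathrm{Sel}=\kappa f_o(\lambda-d)$. The total is therefore

$$\kappa\sum_{v\text{ old and included}}f_v(\lambda-d). \tag{5.1}$$

So the new system is positive if the old one is.

*The converse.* Take a feasible set of the new system with a positive maximum over $\lambda$. Its mass is at least $\kappa\mu/2$. Its coefficient of $\lambda$ has absolute value at most $2\kappa\mu R/3+8b^2N\kappa R\le\kappa\mu R$. Hence its maximizer satisfies $|\lambda|\le R$. In this range every member has positive value, so we may include all allowed members.

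If the ports were invalid, the total would be at most

$$\kappa\mu\,\mathrm{Sel}+(b^2+b)R^2+8b^2N\cdot4\kappa R^2\le-\tfrac89\kappa\mu+34\kappa b^2R^2N<0.$$

So the ports are valid, and (5.1) shows that the old system is positive. □

### 5.2 From parabolic systems to graphs

**Lemma 5.2** *A parabolic system without variables can be converted in polynomial time into a weighted DDS instance whose optimum exceeds a given threshold exactly when the system is positive. If time polynomial in the root mass is also allowed, all edge weights can be 1.*

*Proof* For the second claim, first replace the root by a directed cycle of $\mu$ nodes of mass 1. One of them inherits the incoming arcs and the affine part. In either case, the feasible sets are the nonempty node sets that no arc leaves.

Rescale so that all $\pi_v,u_v$ are integers. For a node set $X$, write $\pi_X,u_X,\mu_X$ for the corresponding sums. The maximum of $\sum_{v\in X}f_v$ is $\pi_X+u_X^2/\mu_X$. It is positive exactly when $\pi_X\mu_X+u_X^2\ge1$.

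Let $a$ be the number of arcs, and put

$$k=100(a+1),\qquad \Delta^{-1}=10k^2\Big(1+\sum_v(|\pi_v|+|u_v|)\Big).$$

Represent node $v$ by a biclique $K_{k,k}$ whose edges have weight $\mu_v$. Its left and right vertices have weights

$$\frac k2\Big(\mu_v-\frac{\Delta^2\pi_v}{2}+\Delta u_v\Big)\quad\text{and}\quad\frac k2\Big(\mu_v-\frac{\Delta^2\pi_v}{2}-\Delta u_v\Big).$$

For each arc $v\to v'$, subtract 1 from a previously unmodified edge of the biclique of $v$. Then add a unit edge from its left side to the right side of the biclique of $v'$. Edges of weight zero are deleted.

Lemma 3.1 applies. Fix $\tau\in[1/2,2]$, and consider a nonempty proper part of one biclique, with $i$ left and $j$ right vertices. Ignoring the arc modifications, its gain is at most $-k/5$. This is immediate if $ij=0$. Otherwise $x=\sqrt{ij}$ lies in $[1,k-1/2]$, and the gain is at most $\mu_vx(x-k+1/10)\le-k/5$.

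The arc modifications have total size $2a<k/5$, so deleting such a part increases the gain of any set. Hence $\rho^*>2$ exactly when some union of whole bicliques has positive surplus.

For the union corresponding to $X$, the edge weight $e$ is $k^2\mu_X$ minus the number of arcs leaving $X$. Moreover,

$$4st=k^4\Big(\mu_X^2-\Delta^2(\pi_X\mu_X+u_X^2)+\Delta^4\pi_X^2/4\Big).$$

If an arc leaves $X$, then $e\le k^2\mu_X-1<2\min\{s,t\}$, so the surplus is negative. Otherwise, the surplus is positive exactly when $\pi_X\mu_X+u_X^2>\Delta^2\pi_X^2/4$. The right side lies in $[0,1)$, so this means $\pi_X\mu_X+u_X^2\ge1$.

Finally, scale the vertex weights to integers and adjust the threshold. □

**Theorem 5.1** *With edge and vertex weights in binary, the decision version of DDS is NP-complete.*

*Proof* Membership in NP is clear. Apply Lemma 3.2 to a circuit with $\nu$ inputs. Give the root the mass required by Lemma 5.1 with $b=\nu$, which has polynomially many bits. Eliminate all the variables at once and apply Lemma 5.2. □

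**Theorem 5.2** *Satisfiability of a circuit with $\nu$ inputs and $q$ gates reduces, in time $2^{O(\sqrt{\nu\log\nu})}q^{O(1)}$, to one DDS instance with unit edge weights and binary vertex weights.*

*Proof* Let $b=\lceil\sqrt{\nu\log\nu}\,\rceil$ and $L=\lceil\nu/b\rceil$, and pad the circuit to $bL$ inputs. Start from Lemma 3.2, with $N=O(q)$ non-root nodes and root mass $11^L\cdot100b^2R^2N$.

Each use of Lemma 5.1 reduces the ratio of root mass to node count by a factor of at most 11, so we can use it $L$ times. The final root mass and node count are $2^{O(b+L\log b)}q=2^{O(b)}q$. After each round, the coefficients are polynomially bounded in the root mass, so the next rescaling adds only $O(b+\log q)$ bits. Now apply the second claim of Lemma 5.2. □

**Corollary 5.1** *Assume Hypothesis A. Then DDS with unit edge weights and binary vertex weights has no $2^{O(\log^{2-\gamma}\ell)}$-time algorithm for any $\gamma>0$, and its decision version is not NP-hard.*

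*Proof* By Theorem 5.2, such an algorithm would decide polynomial-size circuits in time $2^{O(\nu^{1-\gamma/3})}$, where we may assume $\gamma<1$. By Theorem 4.2, NP-hardness would give them a quasi-polynomial algorithm. □

## 6 Hardness with edge weights

We construct sparse graphs with almost $n^2$ nearly optimal subgraphs, all with different ratios. The construction follows a continued fraction expansion of the ratio.

Fix an integer $L$ and let $B$ be sufficiently large. Hidden constants may depend on $L$. Choose an integer precision $\beta$ with $10L\log B\le\beta\le(\log B)^{O(1)}$. Let $r=\beta^{C}$, where the integer $C=C(L)$ is fixed in Lemma 6.4. Thus $r\to\infty$ and $r=B^{o(1)}$.

All vertex weights are 1, and $\tau$ ranges over $[1/2,2]$. Edge weights are real until Sect. 6.3. For $0\le j\le L$, put

$$n_j=r^jB^{j+1},\quad \delta_j=B^{-2j-1},\quad u_j=n_j\delta_j^2,\quad \Gamma_j=r^4u_j,\quad \xi_j=B^{3j}2^{-\beta}.$$

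Note that $u_{j+1}=ru_j/B^3$ and $\xi_j\le u_L/B$.

### 6.1 Labels and gadgets

For each of the $\Omega(B^2)$ coprime pairs $(a,b)\in[B,2B]^2$, choose integers $a',b'$ with $ab'-a'b=1$ and $3B\le b'<5B$. Sort the matrices $\left(\begin{smallmatrix}a&a'\\b&b'\end{smallmatrix}\right)$ by $a/b$ and keep every $r^4$-th one. We call the resulting matrices *digits*, and denote their set by $\mathcal D$.

There are $\Omega(B^2/r^4)$ digits, with entries in $[B,10B]$. Distinct fractions $a/b$ differ by at least $1/(4B^2)$. So the first columns of two distinct digits have determinant at least $r^4/4$ in absolute value.

A *label* of level $j$ is a word $z\in\mathcal D^j$. Define

$$P_\emptyset=\begin{pmatrix}B+1&B\\B&B+1\end{pmatrix},\qquad P_{zD}=r\,P_zD,$$

and let $v_z^1,v_z^2$ be the columns of $P_z$. Their entries are $\Theta(n_j)$, and $\det P_z=(2B+1)r^{2j}=\Theta(\delta_jn_j^2)$. For $j\ge1$, the *window* $J_z$ is the interval of radius $r^3\delta_j$ around $\tau(v_z^1)$. Put $J_\emptyset=[1/2,2]$.

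**Lemma 6.1** *The windows of each level are disjoint. If $z$ has level $j$ and $\tau\notin J_z$, then $p_\tau(v_z^i)-\phi(v_z^i)=\Omega(r^6u_j)$ for $i=1,2$.*

*Proof* For a label $z$ of level $j-1$ and vectors $x,x'\in[B,10B]^2$, the formula for a difference of two fractions gives

$$|\tau(P_zx)-\tau(P_zx')|=\Theta\big(\delta_j\,|\det(x,x')|\big).$$

So the two columns of a level-$j$ label have $\tau$-values within $O(\delta_j)$ of each other. With (3.1), this gives the second claim.

Suppose that two labels first differ at position $i$. Their prefixes of length $i$ have first columns at $\tau$-distance $\Omega(r^4\delta_i)$. The columns of each label lie in the cone spanned by the columns of its prefix, which has $\tau$-width $O(\delta_i)$. Hence the windows are disjoint. □

A *box* is a nonempty product $Y_1\times\dots\times Y_j\subseteq\mathcal D^j$. Its complement is a disjoint union of at most $j$ boxes.

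**Definition 6.1** *(Gadget)* A gadget of level $j$ and type $i\in\{1,2\}$ for a box $Y$ is an edge-weighted bipartite graph with a distinguished edge, its *handle*. It has a vertex set $A_z$ for each $z\in Y$, called a *state*, which contains both ends of the handle. We require:

- (G1) $(s(A_z),t(A_z))=v_z^i$ and $|\operatorname{sur}(A_z)|\le\xi_j$.
- (G2) Every nonempty $A$ has $g_\tau(A)\le-\Gamma_j$, unless $A=A_z$ and $\tau\in J_z$ for some $z\in Y$.

We assemble disjoint level-$j$ gadgets, called *parts*, by *couplings*. A coupling between two parts is an edge of nonnegative weight from the left end of one handle to the right end of the other. A *self-coupling* adds a number of either sign to the weight of a handle. The *load* of a part is the sum of the absolute values of its couplings.

A set is *proper for $z$* if it meets each part in the empty set or in that part's state for $z$. Define

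$$\psi_z(x,y)=\phi(xv_z^1+yv_z^2)-x\,\phi(v_z^1)-y\,\phi(v_z^2).$$

**Lemma 6.2** *Suppose that all loads are at most $\Gamma_j/2$.*

1. *For every $\tau$ and every set $A$ that is not proper, some proper set $A^\circ$ has $g_\tau(A)\le g_\tau(A^\circ)-\Gamma_j/2$.*
2. *Let $A$ be proper for $z$ and meet $k_i$ parts of type $i$. Up to an error of $(k_1+k_2)\xi_j$, its surplus is the total coupling among those parts minus $\psi_z(k_1,k_2)$.*

*Proof* For (1), let $z$ be the label whose window contains $\tau$, if there is one. Delete every nonempty intersection with a part that is not a state for $z$. By (G2), each deletion raises the gain by at least $\Gamma_j-\Gamma_j/2$. Claim (2) follows by summing (G1). □

### 6.2 Building the gadgets

The couplings must cancel $\psi_z$ for every label $z$ simultaneously. For $z$ of level $j$ and integers $1\le a,b\le10B$, let

$$w_{ab}(z)=r\int_{a-1}^{a}\int_{b-1}^{b}\partial_x\partial_y\psi_z\;dy\,dx .$$

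**Lemma 6.3** *The first partial derivatives of $\psi_z$ lie in $[0,O(u_j)]$. The matrix $(w_{ab}(z))$ is nonnegative, with row and column sums $O(ru_j)$. For all index sets $X_1,X_2$,*

$$\sum_{a\in X_1,\ b\in X_2}w_{ab}(z)\le r\,\psi_z(|X_1|,|X_2|),$$

*with equality if both sets are initial segments.*

*Proof* With $(s,t)=xv_z^1+yv_z^2$, differentiation gives

$$\partial_x\partial_y\psi_z=\frac{(\det P_z)^2\,xy}{2(st)^{3/2}}=\Theta(u_j)\,\frac{xy}{(x+y)^3}. \tag{6.1}$$

The function $\psi_z$ vanishes on both axes, and $\int_0^\infty xy(x+y)^{-3}dy=1/2$. This gives the first two claims and the equality case.

For the inequality, we may assume $k_i=|X_i|\ge1$. Split the quadrant along the ray through $(k_1,k_2)$. By homogeneity, the gradient of $\psi_z$ is constant on this ray. The integral of (6.1) along any vertical segment from the axis to the ray is $\partial_x\psi_z(k_1,k_2)$. Along any horizontal segment from the axis to the ray, it is $\partial_y\psi_z(k_1,k_2)$. So the integral over a product of sets of measures $k_1,k_2$ is at most $k_1\partial_x\psi_z+k_2\partial_y\psi_z$, which equals $\psi_z(k_1,k_2)$ by Euler's identity. □

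The next lemma, proved in the Appendix, says that few boxes suffice to describe how these weights depend on $z$.

**Lemma 6.4** *For sufficiently large $C(L)$ and each $j<L$, there are boxes $Y^1,\dots,Y^{r-1}\subseteq\mathcal D^j$ and coefficients $c^0_{ab}=\Omega(ru_j/B^2)$ and $c^k_{ab}\ge0$ such that, for all $a,b,z$,*

$$\Big|\,w_{ab}(z)-c^0_{ab}-\sum_{k=1}^{r-1}c^k_{ab}\,[z\in Y^k]\,\Big|\le2^{-\beta}.$$

*The boxes, and the coefficients to $O(\beta)$ bits, can be computed in time $B^{2+o(1)}$.*

**Lemma 6.5** *For every level $j\le L$, type and box, there is a gadget with $O(n_j)$ vertices and treewidth $O(rB)$.*

*Proof* *Level 0.* Take a complete bipartite graph with side sizes $v_\emptyset^i$, and let $x_0=\sqrt{B(B+1)}$. Spread weight $2x_0-1/4$ evenly over its edges, and add $1/4$ to one edge, the handle. The only state is the whole graph, which has surplus zero.

Any other set meeting both sides has $x=\sqrt{st}\in[1,x_0-1/3]$. Its surplus is at most $-2x(1-x/x_0)+1/4\le-1/4$. A nonempty set on one side has gain at most $-1/2$. So (G2) holds.

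*Level $j+1$.* Let the required box be $Y\times Y_{j+1}$, and let the required type be $i$. A *bundle* consists of level-$j$ gadgets of a single type. It has a *head*, which is a gadget for $Y$. For each $k$, it also has the following *members*: one gadget for $Y^k$, and one for each box in a partition of the complement of $Y^k$. For every $z$, exactly $r-1$ members have a state for $z$.

Take bundles $U_1,\dots,U_{10B}$ of type 1 and $U'_1,\dots,U'_{10B}$ of type 2. Put $\Lambda=r^2u_j$, and add four families of couplings.

1. *Locking.* Each member has self-coupling $-\Lambda$ and coupling $2\Lambda$ with its head. Each head has self-coupling $-(r-1)\Lambda$.
2. *Ordering.* For $a>1$, the head of $U_a$ has self-coupling $-\Lambda$ and coupling $\Lambda$ with the head of $U_{a-1}$. The bundles $U'_b$ are treated likewise.
3. *Interaction.* The head of $U'_b$ has coupling $c^0_{ab}$ with the head of $U_a$, and coupling $c^k_{ab}$ with the member of $U_a$ for $Y^k$.
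4. *Selection.* Let $F(a,b)=0$ if $(a,b)$ is $(0,0)$ or the $i$-th column of a digit in $Y_{j+1}$. Otherwise let $F(a,b)=-2\Gamma_{j+1}$. Add
$$F(a,b)-F(a-1,b)-F(a,b-1)+F(a-1,b-1)$$
to the coupling between the heads of $U_a$ and $U'_b$. Give the heads of $U_1$ and $U'_1$ self-coupling $-2\Gamma_{j+1}$.

The couplings between heads stay nonnegative, because $c^0_{ab}=\Omega(Bu_{j+1})\ge4\Gamma_{j+1}$. The selection terms have total absolute value $O(B^2\Gamma_{j+1})\le u_j$.

For each $k$, applying Lemmas 6.3 and 6.4 to a label in $Y^k$ shows that $(c^k_{ab})$ has row and column sums $O(ru_j)$. The same holds for $(c^0_{ab})$. Thus every load is $O(r^3u_j)\le\Gamma_j/2$, and Lemma 6.2 applies.

If $D\in Y_{j+1}$ has $i$-th column $(a,b)$, let $A_{zD}$ be the union of all states for $z$ in $U_1,\dots,U_a$ and $U'_1,\dots,U'_b$. Its size vector is $r(av_z^1+bv_z^2)=v^i_{zD}$. The new handle is that of the head of $U_1$.

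*Proper sets.* Let $A$ be proper for $z$, and let $X_1,X_2$ index the heads that it meets. Let $\bar A$ be the union of all states for $z$ in those bundles. The errors in Lemmas 6.2(2) and 6.4 total at most $O(rB)\xi_j+100B^22^{-\beta}\le\xi_{j+1}$. Locking contributes zero to $\bar A$.

If $X_1$ and $X_2$ are initial segments, the ordering terms vanish and the selection terms telescope. Lemma 6.3 then gives

$$\big|\operatorname{sur}(\bar A)-F(|X_1|,|X_2|)\big|\le\xi_{j+1}.$$

This proves (G1). If they are not both initial segments, ordering contributes at most $-\Lambda$. Lemma 6.3 then gives $\operatorname{sur}(\bar A)\le-\Lambda+u_j+\xi_{j+1}$.

Suppose now that $A$ differs from $\bar A$ in $d\ge1$ members. Locking contributes exactly $-d\Lambda$ to $A$. The interaction terms and $\psi_z$ change by only $O(d\,ru_j)$. Hence $\operatorname{sur}(A)\le\xi_{j+1}-\Lambda/2$.

Altogether, every proper set has surplus at most $\xi_{j+1}$. The surplus is at most $-\Gamma_{j+1}$ unless the set is empty or a state.

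*Property (G2).* A set that is not proper has gain at most $\xi_{j+1}-\Gamma_j/2\le-\Gamma_{j+1}$, by Lemma 6.2(1). A state outside its window has gain at most $\xi_{j+1}-\Omega(r^6u_{j+1})\le-\Gamma_{j+1}$, by Lemma 6.1. The other nonempty proper sets were handled above.

*Size and weights.* Each level uses $O(rB)$ parts, and new edges touch only their handles. This gives the size and treewidth bounds. Every handle is a level-0 handle. Over all levels, including one further assembly at level $L$, its couplings total at most $\sum_j\Gamma_j/2\le1/8$ in absolute value. So all weights remain nonnegative, and all weighted degrees are at most 3. □

**Complexity** A level-$L$ gadget has at most $B^{L+2+o(1)}$ edges and can be built in time $B^{L+2+o(1)}$. It can have $|\mathcal D|^L=B^{2L-o(1)}$ states.

### 6.3 The lower bounds

In both proofs below, we round the weights down to $O(\beta)$ bits, so that every $e(A)$ changes by at most $2^{-\beta}$. We analyze the rounded graph, and then scale its weights to integers. Isolated vertices are added to obtain $m\le n=B^{L+2+o(1)}$.

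The pruning rule of [15, Lemma 5.1] is as follows. If a $c$-biased DDS has ratio $c_o$, then all ratios between $c_o$ and $c^2/c_o$ may be discarded.

**Theorem 6.1** *For every $\gamma>0$, there are infinitely many graphs with unit vertex weights, polynomially bounded edge weights and $m\le n$ on which this rule must be applied at least $n^{2-\gamma}$ times to discard all ratios.*

*Proof* Take $\beta=\lceil10L\log B\rceil$ and a level-$L$ gadget for $\mathcal D^L$. Every state has density $2\pm O(\xi_L/n_L)=2\pm O(\delta_L^2/B)$. By (G2) and the proof of Lemma 3.1, no other set has density above 2.

The $c$-biased density of $A$, for $c=\tau^2$, is $\rho(A)/\cosh\ln(\tau(A)/\tau)$. Suppose that one discarded interval contains the ratios of three states. Since windows are disjoint, the middle state $A_z$ is at distance at least $\delta_L$ from both ends on the $\ln\tau$ scale. The interval is symmetric about $\ln\tau$ on this scale, and the $c$-biased DDS $A_o$ lies at one end. Therefore

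$$\rho(A_o)\ge\rho(A_z)\cosh\delta_L\ge\rho(A_z)(1+\delta_L^2/2),$$

which is impossible. So at least $|\mathcal D|^L/2$ applications are needed. This exceeds $n^{2-\gamma}$ for large $L$. □

**Theorem 6.2** *Under Hypothesis B, there are no constants $\gamma>0$ and $C'$ for which DDS with unit vertex weights can be solved in time $O\big(n^{2-\gamma}(\mathrm{tw}\cdot\log M)^{C'}\big)$. This holds even for graphs with $m\le n$ and edge weights of polylogarithmic length.*

*Proof* Assume that such an algorithm exists, with $\gamma\le1$ and $C'\ge0$. Fix $L\ge2(5+C')/\gamma$.

Consider a circuit with $\nu$ inputs and $q=\nu^{O(1)}$ gates. Take $\beta$ to be a sufficiently large multiple of $q+\nu$. Choose $B$ with $|\mathcal D|\ge2^{\lceil\nu/L\rceil}$ and $B^{2L}=2^{\nu+o(\nu)}$. Split the inputs into $L$ blocks, and map $\mathcal D$ onto the assignments of each block. Each label now specifies an input $y$, and each literal defines a box.

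Take the closure system of Lemma 3.2. For each node, use a type-1 gadget of level $L$ for the box of its literal, or for $\mathcal D^L$ if it requires none. Put

$$\zeta=\frac{u_L}{2\left(1+\sum_v|\pi_v|\right)}.$$

Give node $v$ self-coupling $\zeta\pi_v$. For each arc $v\to v'$, add self-coupling $-u_L$ to $v$ and coupling $u_L$ between $v$ and $v'$. All loads are $O(qu_L)\le\Gamma_L/2$. By the choice of $\beta$, the gadget errors and the rounding error total less than $\zeta/2$.

All parts have the same type, and $\psi_z(k,0)=0$. By Lemma 6.2(2), a proper set that meets the node set $X$ therefore has surplus within $\zeta/2$ of

$$\zeta\sum_{v\in X}\pi_v-u_L\cdot\#\{\text{arcs leaving }X\}.$$

If an arc leaves $X$, this quantity is at most $-u_L/2\le-\zeta$. Otherwise, a nonempty $X$ is $y$-feasible for the input specified by the label, and every $y$-feasible set arises in this way.

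If the circuit is satisfiable, Lemma 3.2 thus gives a set of positive surplus. If it is not, no proper set has positive gain, and by Lemma 6.2(1) neither does any other set. By Lemma 3.1, $\rho^*>2$ exactly when the circuit is satisfiable.

The graph has treewidth $B^{1+o(1)}$ and weights of $O(\beta)=\operatorname{polylog}n$ bits. The total running time is at most

$$B^{(L+2)(2-\gamma)+C'+o(1)}\le2^{(1-\gamma/4)\nu+o(\nu)},$$

which contradicts Hypothesis B. □

## 7 Conclusion

For weighted directed graphs, the cost of searching over ratios depends sharply on where the weights are placed. It is polynomial for edge weights and quasi-polynomial for vertex weights, while allowing both makes the problem NP-complete. One contraction algorithm gives both upper bounds. Under our hypotheses, it is optimal in the exponent of $n$ for edge weights, and in the exponent of $\log\ell$ for vertex weights.

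Two gaps remain. For edge weights on graphs of large treewidth, our bounds differ by a factor of up to $\sqrt m$. The optimal running time for unweighted graphs is also not determined here.

## 8 Appendix

*Proof of Lemma 3.2* Number the gates $1,\dots,q$ in topological order, with the output last. Give gate $g$ four Boolean variables $x_{g,\alpha\alpha'}$, one for each pair of input values. Call $g$ *correct* if exactly the variable for its true input pair is 1.

For a circuit input $a$, let $[a=\alpha]$ denote the corresponding literal. For a gate $a$, let it denote the sum of those variables of $a$ whose input pair produces $\alpha$. If $g$ has inputs $a,a'$, put

$$Q_g=-1+\sum_{\alpha,\alpha'}x_{g,\alpha\alpha'}\big(2[a=\alpha]+2[a'=\alpha']-3\big).$$

Always $Q_g\le51$. If all earlier gates are correct, then $Q_g=0$ when $g$ is correct, and $Q_g\le-1$ otherwise. Define

$$Q=\sum_g100^{\,q+1-g}Q_g+2[\text{output}=1]-1 .$$

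If all gates are correct, $Q$ is $1$ or $-1$ according to the output. If $g$ is the first incorrect gate, then $Q\le100^{\,q+1-g}(-1+51/99)+7<-1$.

Place the constant term of $Q$ on the root. Create one node for each variable, carrying its linear coefficient. Each remaining term has a positive coefficient, and is a product of two variables or of a variable and a literal. Represent it by a node with that value, with arcs to its variables, and requiring its literal if it has one. An optimal feasible set includes such a node whenever it may, so its value is $\max_xQ$. □

*Proof of Lemma 6.4* Write $z=D_1\cdots D_j$ and $\bar n=2B(20rB)^j$. Each entry of $P_z/\bar n$ is an average of $2^j$ products $x_0x_1\cdots x_j$. Here $x_0$ is an entry of $P_\emptyset/(2B)$, and $x_i$ is an entry of $D_i/(10B)$. So each of the four entries has the form $1-\chi$, with $0\le\chi\le1-\Omega(1)$. The identity

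$$1-x_0\cdots x_j=\sum_{i=0}^{j}x_0\cdots x_{i-1}(1-x_i)$$

expresses each $\chi$ as a polynomial with nonnegative coefficients in $8j$ *digit variables*. These are the entries of the matrices $D_i/(10B)$ and their complements to 1.

In (6.1), we have $s=\bar n(x+y)(1-\chi_s)$ and $t=\bar n(x+y)(1-\chi_t)$. Each of $\chi_s,\chi_t$ is a convex combination of two of the four $\chi$'s, with weights $x/(x+y)$ and $y/(x+y)$. The determinant does not depend on $z$.

Expand $(1-\chi_s)^{-3/2}(1-\chi_t)^{-3/2}$ as a power series, whose coefficients are nonnegative. Since $w_{ab}(z)\le1$, truncating at degree $O(\beta)$ and integrating gives error at most $2^{-\beta-1}$. The constant term of the series contributes

$$c^0_{ab}=\Omega(ru_j)\int_{a-1}^a\int_{b-1}^b\frac{xy}{(x+y)^3}\,dy\,dx=\Omega\Big(\frac{ru_j}{(a+b)^2}\Big)=\Omega\Big(\frac{ru_j}{B^2}\Big).$$

The other terms form a polynomial of degree $O(\beta)$ in the digit variables, with nonnegative coefficients summing to $2^{O(\beta)}$. It has $\beta^{O(L)}$ possible monomials, and their list does not depend on $a,b$.

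Each monomial is a product $f_1(D_1)\cdots f_j(D_j)$ with $0\le f_i\le1$. Round each $f_i$ down to $O(\beta)$ binary places, adding total error at most $2^{-\beta-1}$, and multiply out. A product of one binary digit from each factor is either identically zero or the indicator of a box. This gives $\beta^{O(L)}$ boxes with nonnegative coefficients.

The exponent does not depend on $C$, so we can choose $C$ to make this number smaller than $r$. We pad the list with boxes of coefficient zero. Finally, the integrals that occur have integrands $x^iy^k(x+y)^{-i-k-1}$ with $i,k=O(\beta)$. They have elementary closed forms, which can be evaluated to the required precision in time $\beta^{O(1)}$. □
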